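# Optimal Sup-Norm Forecasting of High Dimensional Stationary Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Lu and Liu estimate a weakly sparse vector autoregression by one linear program per series. They bound its largest one-step forecast error by a noise term plus an estimation term of order $s\lambda^{1-q}\sqrt{\log d}$, where $\lambda=(\log d/T)^{1/2}$. We determine how small the expected cost of estimation can be. The minimax excess risk has order $s\lambda^{2-q}\sqrt{\log d}$, which under exact sparsity decays like $1/T$ rather than $1/\sqrt T$. It is attained by a linear program that couples the series in pairs, with no lower bound on the eigenvalues of the noise covariance. Coupling $O(\log d)$ series at a time handles arbitrary noise correlations at the cost of one logarithm, through a comparison inequality for Gaussian maxima. Coupling is also necessary. The original estimator can have excess risk of order $(s\lambda^{2-q})^{1/2}$ or more. Once variances of order $\log d$ are allowed, so can every estimator that treats the Yule–Walker equation one column at a time.

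## 1 Introduction

Large vector autoregressions (VARs) are often fitted in order to forecast many series at once. When every forecast has to be accurate, the natural loss is the largest absolute error. We study this loss for the stationary model

$$X_{t+1}=A^{\mathrm T}X_t+Z_{t+1},\qquad Z_t\sim N_d(0,\Psi)\ \text{independent},\tag{1.1}$$

observed at times $1,\dots,T$. Each column of $A$ satisfies $\sum_i|A_{ij}|^q\le s$. Throughout,

$$\lambda=(\log d/T)^{1/2},\qquad \varepsilon=s\lambda^{2-q}.$$

Han, Lu and Liu (2015), henceforth HLL, estimate each column of $A$ by a separate linear program, so that the columns can be computed in parallel. Their Corollary 4.5 rests on the inequality

$$\|X_{T+1}-\widehat A^{\mathrm T}X_T\|_\infty-\|Z_{T+1}\|_\infty\le\|\widehat A-A\|_1\|X_T\|_\infty .\tag{1.2}$$

When their model constants are bounded, the right side has order $s\lambda^{1-q}\sqrt{\log d}$. We ask how small the expectation of the left side can be made, and whether the parallel structure is an obstacle.

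Coefficient estimation has since been studied extensively, for example by Basu and Michailidis (2015), Kock and Callot (2015), Krampe and Paparoditis (2021) and Wang and Tsay (2023). The optimal squared Euclidean error for one column is $\varepsilon$, as in linear regression (Raskutti et al., 2011). Combining it with a Gaussian maximal inequality leads to $\sqrt{\varepsilon\log d}$. We know of no better general bound for the expectation in (1.2), and of no lower bound.

Joint estimation of equations with correlated errors goes back to Zellner (1962). Sparse versions weight the equations by an inverse noise covariance (Rothman et al., 2010; Basu and Michailidis, 2015), which need not exist here. Zhang et al. (2017) found a gap between $T^{-1/2}$ and $T^{-1}$ for coordinate-separable penalties in a single regression. Their gap comes from an ill-conditioned design, whereas ours occurs with a well-conditioned one.

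Our results compare with the original bound as follows.

| | General $q$ | $q=0$ |
|---|---|---|
| Bound of HLL | $s\lambda^{1-q}\sqrt{\log d}$ | $s\log d/\sqrt T$ |
| Lower bound for column-wise estimation (Theorems 4.4, 4.5) | $\sqrt\varepsilon$ | $\sqrt{s\log d/T}$ |
| Minimax rate (Theorems 4.1, 4.2) | $\varepsilon\sqrt{\log d}$ | $s(\log d)^{3/2}/T$ |

The main tool, Lemma A.1, bounds the change in an expected Gaussian maximum linearly in a perturbation of the covariance. The general bound of Chatterjee (2005) involves the square root of the perturbation. Nearly linear comparisons for probabilities of rectangles are known under nondegeneracy conditions (Chernozhukov et al., 2023; Fang et al., 2023); see also Chernozhukov et al. (2026) for central limit theorems without covariance restrictions. Our condition instead compares the perturbation with the noise along sparse linear combinations.

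Section 2 fixes the setting, §3 defines the estimator, §4 states the results, and §5 discusses their limits. The proofs are in the appendix.

## 2 Background

For a matrix, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the largest absolute column sum, the spectral norm and the largest absolute entry. We write $|v|$ for the Euclidean norm, $|v|_n=|v|/\sqrt n$ for $v\in\mathbb R^n$, and $e_j$ for a coordinate vector. Let $\Sigma=\operatorname{Cov}(X_t)$, so that $\Psi=\Sigma-A^{\mathrm T}\Sigma A$.

Fix $K\ge10$ and $\rho\in[0.6,1)$. Positive constants $c,C,C_0,\dots$ depend only on $(K,\rho)$. Let $0\le q\le1$, $s\ge2$ and $d\ge T\ge3$, with the convention $0^0=0$. For $V\ge K$, the class $\mathcal P_V$ consists of the processes (1.1) with

$$\max_j\sum_i|A_{ij}|^q\le s,\qquad\|A\|_2\le\rho,\qquad\|\Sigma^{-1}\|_2\le K,\qquad\max_j\Sigma_{jj}\le V .$$

The class $\mathcal P\subset\mathcal P_K$ also requires $\|\Sigma\|_2\le K$. For suitable $K$ and $\rho$, it contains every model in which the constants of the HLL bound are bounded. The class $\mathcal P_V$ permits strong common factors. Neither class requires $\Psi$ to be invertible.

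The excess risk of a forecast $f=f(X_1,\dots,X_T)$ is

$$\mathcal E(f)=\mathbb E\|X_{T+1}-f\|_\infty-\mathbb E\|Z_{T+1}\|_\infty .$$

For an estimator $\widehat A$ based on $X_1,\dots,X_T$ and a forecast origin $t\ge T$, put

$$\mathcal E_t(\widehat A)=\mathbb E\|X_{t+1}-\widehat A^{\mathrm T}X_t\|_\infty-\mathbb E\|Z_{t+1}\|_\infty .$$

The function $G(x)=\mathbb E\|Z_1+x\|_\infty-\mathbb E\|Z_1\|_\infty$ is convex, even and nonnegative, and $\mathcal E(f)=\mathbb E\,G(A^{\mathrm T}X_T-f)$.

With $S=T^{-1}\sum_{t\le T}X_tX_t^{\mathrm T}$ and $S_1=(T-1)^{-1}\sum_{t<T}X_tX_{t+1}^{\mathrm T}$, the HLL estimator has columns

$$\widehat A^{\rm HLL}_{*,j}=\operatorname*{argmin}_v\|v\|_1\quad\text{subject to}\quad\|Sv-(S_1)_{*,j}\|_\infty\le\lambda_0 .\tag{2.1}$$

## 3 Methods and Algorithms

A contrast $\omega^{\mathrm T}X_{t+1}$ follows a regression on $X_t$ with coefficient $A\omega$ and noise level $\sigma(\omega)=(\omega^{\mathrm T}\Psi\omega)^{1/2}$. We require one matrix to fit many such regressions, each to within its own noise level. There are two choices for the set $\Omega$ of contrasts.

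- **Pairwise version.** Take $k=2$, $V=K$ and $\Omega=\Omega_2:=\{\pm e_i\pm e_j\}\setminus\{0\}$, allowing $i=j$.
- **Higher-order version.** Take $k=\lceil16\log d\rceil+2$, and let $\Omega$ be the set of all $k$-sparse vectors.

We first set aside the last $t_0=\lceil5\log d/\log(1/\rho)\rceil$ observations. Let $n=T-t_0-1$. Let $\mathbf X,\mathbf Y,\mathbf Z$ have rows $X_t^{\mathrm T},X_{t+1}^{\mathrm T},Z_{t+1}^{\mathrm T}$ for $t\le n$, and put $\bar S=\mathbf X^{\mathrm T}\mathbf X/n$ and $\bar S_1=\mathbf X^{\mathrm T}\mathbf Y/n$. For a large constant $C_0$, set

$$\lambda_0=C_0V\lambda,\qquad\eta=C_0\sqrt{Vk}\,\lambda,\qquad r=65Ks\lambda_0^{1-q}.$$

The pilot estimator $\widetilde A$ solves (2.1) with $\bar S,\bar S_1$ in place of $S,S_1$. We estimate the noise level of a contrast by

$$\widehat\sigma(\omega)=\min\{|\mathbf Y\omega-\mathbf Xv|_n:\ \|v-\widetilde A\omega\|_1\le r\|\omega\|_1\}.\tag{3.1}$$

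The final estimator $\widehat A$ is any measurably chosen $B$ with $\|B\|_{\max}\le1$, $\|B-\widetilde A\|_1\le r$ and

$$\|(\bar SB-\bar S_1)\omega\|_\infty\le\eta\{\widehat\sigma(\omega)+2\eta r\|\omega\|_1\}\quad\text{for all }\omega\in\Omega.\tag{3.2}$$

If there is no such $B$, set $\widehat A=0$. Scaling a tuning parameter by an estimated noise level follows Belloni et al. (2011) and Gautier and Tsybakov (2013).

The pairwise version runs in polynomial time. It consists of the pilot, $O(d^2)$ convex quadratic programs, and one linear program with $O(d^3)$ constraints.

## 4 Theoretical Properties

We begin with the upper bounds.

**Theorem 4.1.** *There are constants $c,C$ such that the following hold for every $t\ge T$.*

*(i) If $\varepsilon\le c$, the pairwise estimator satisfies*
$$\sup_{\mathcal P}\mathcal E_t(\widehat A)\le C\varepsilon\sqrt{\log d}.$$

*(ii) If $V\varepsilon\log d\le c$, the higher-order estimator satisfies*
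$$\sup_{\mathcal P_V}\mathcal E_t(\widehat A)\le CV^{3/2}\varepsilon(\log d)^{3/2}.$$

Part (i) is smaller than the HLL term by the factor $\lambda$. It also drops their dependence on $\|A\|_1$ and $\|\Sigma^{-1}\|_1$. The next theorem shows that nothing more can be gained, even by forecasts that are not of plug-in form.

**Theorem 4.2.** *If $\varepsilon\le c$ and $d\ge T^5$, then*
$$\inf_f\sup_{\mathcal P}\mathcal E(f)\ge c\,\varepsilon\sqrt{\log d}.$$

Thus $\varepsilon\sqrt{\log d}$ is the minimax rate over $\mathcal P$. For bounded $V$, it is the minimax rate over $\mathcal P_V$ up to a factor $\log d$.

The following example shows why the columns have to be coupled.

**Example 4.3 (twin series).** Let $W_t$ be a vector of standard Gaussian white noises, and let $\zeta_t,\zeta'_t$ be two more, all independent. Put $\nu=\lfloor s\lambda^{-q}/2\rfloor$. Let $\beta$ have $\nu$ entries equal to $\lambda$ and all others zero, so that $|\beta|^2\in[\varepsilon/4,\varepsilon/2]$. Let $\beta^\circ=\beta+e_0/2$, where $0$ labels a coordinate of $W_t$ outside the support of $\beta$. For $\sigma\ge2$, define

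$$Y_{t+1}=\beta^{\circ\mathrm T}W_t+\sigma\zeta_t+\zeta_t'/T,\qquad Y'_{t+1}=\sigma\zeta_t .\tag{4.1}$$

The covariance of $X_t=(W_t,Y_t,Y_t')$ is the identity apart from the block

$$\begin{pmatrix}\sigma^2+\alpha&\sigma^2\\\sigma^2&\sigma^2\end{pmatrix},\qquad\alpha=|\beta^\circ|^2+T^{-2}.$$

For small $\varepsilon$ we have $\alpha\in[1/4,1/3]$. Hence $\|\Sigma^{-1}\|_1\le9$, $\|\Sigma\|_2\le2\sigma^2+1/3$ and $\|A\|_2\le0.6$.

The two innovations almost coincide. When they are the largest in the system, the loss picks the worse of the two forecasts. Any difference between the two estimation errors is therefore paid for at first order.

**Theorem 4.4.** *If $\varepsilon\le c$ and $d\ge T^5$, there is a process in $\mathcal P$ for which*
$$\mathcal E_T(\widehat A^{\rm HLL})\ge c\sqrt\varepsilon$$
*for every, possibly data dependent, $\lambda_0\ge100\lambda$. This range contains the value prescribed in Theorem 4.1 of HLL.*

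Changing the loss, the penalty or the tuning does not remove the difficulty. Call an estimator **column-wise** if

$$\widehat A_{*,j}=\phi_j\big(S,(S_1)_{*,j},\vartheta_j\big)\qquad(j=1,\dots,d).$$

Here the $\phi_j$ are arbitrary measurable maps, and each $\vartheta_j\in\{1,\dots,T\}$ is an arbitrary function of the whole sample. This covers (2.1) and its thresholded versions, tuned in any way over a fixed grid of $T$ values.

**Theorem 4.5.** *Suppose that $\varepsilon\le c$, $d\ge T^5$ and $s\lambda^{-q}\ge200$, and let $V=2\log d$. Every column-wise estimator satisfies*
$$\sup_{\mathcal P_V}\mathcal E_{T+1}(\widehat A)\ge c\sqrt\varepsilon .$$

On the same class, Theorem 4.1(ii) gives $C\varepsilon\log^3d$ when $\varepsilon\log^2d$ is small. Up to logarithms, then, column-wise estimation can do no better than the square root of the optimal risk. This is so even though every column is given the whole matrix $S$ and unlimited computation.

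All processes in our lower bounds have nonsingular $\Psi$, $\|\Sigma^{-1}\|_1\le9$ and $\|A\|_1\le1+s\lambda^{1-q}$. Theorems 4.2 and 4.4 therefore apply within the setting of HLL, with all of their constants bounded, whenever their estimation term is bounded.

## 5 Discussions

The gain in Theorem 4.1 is a gain in expectation. It comes from cancelling the first-order effect of the estimation error, and we do not claim that the left side of (1.2) is this small on each sample path.

If $\sigma(\omega)$ is bounded below on $\Omega_2$, the Sudakov–Fernique inequality gives the fast rate without coupling. The assumptions of HLL do not imply such a bound. It fails whenever the spread between two series is nearly predictable.

Some questions remain. We do not know whether the extra logarithm in Theorem 4.1(ii) is needed, or whether that rate is attainable in polynomial time. The tuning uses $q,s,K,\rho$ and $V$. The condition $d\ge T^5$ has not been optimized. Theorem 4.5 uses two series with variance of order $\log d$, and we do not claim it for $\mathcal P$.

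## A Proofs of Main Results

Since $\lambda^2\le\varepsilon$, taking $c$ small makes $\lambda$ small and $T,d$ large. We use this without further comment.

### A.1 Proof of Theorem 4.1

We first prove the comparison inequality. Expressing Gaussian maxima through the faces of a polyhedral partition is classical (Alexander, 1985). The sweeping of a face in part (ii) is in the spirit of Nazarov (2003).

**Lemma A.1.** *Let $Z\sim N_d(0,\Phi)$ and $D\sim N_d(0,H)$ be independent, with $\Phi$ nonsingular and $d\ge3$. Suppose that*

$$\|H\omega\|_\infty\le\theta\,(\omega^{\mathrm T}\Phi\omega)^{1/2}\quad\text{for all }\omega\in\Omega,\tag{A.1}$$

*and put $\delta=\mathbb E\|Z+D\|_\infty-\mathbb E\|Z\|_\infty$.*

*(i) If $\Omega$ contains all vectors with at most $16\log d+2$ nonzero entries, then for an absolute constant $C$,*
$$\delta\le C\theta\log d+Cd^{-2}\|H\|_{\max}^{1/2}.$$

*(ii) Let $\Omega=\Omega_2$. Suppose that $\|\Phi+H-\Psi\|_{\max}\le c_0/4$ for a covariance matrix $\Psi$ with $\|\Psi\|_2\le K$ and $\min_j\Psi_{jj}\ge c_0$. Then $\delta\le C\theta\sqrt{\log d}$, where $C$ depends only on $(K,c_0)$.*

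*Proof.* Put $\Lambda=\Phi+H$ and write $Z+D=\Lambda^{1/2}g$, where $g$ is standard Gaussian with density $\varphi$. For $a,b$ ranging over $\{\pm e_1,\dots,\pm e_d\}$, define

$$v_a=\Lambda^{1/2}a,\qquad R_a=\{x:\langle v_a-v_b,x\rangle\ge0\text{ for all }b\}.$$

The convex cone $R_a$ is the image of $\{z:\langle a,z\rangle=\|z\|_\infty\}$ under $\Lambda^{-1/2}$. These cones therefore have nonempty interiors and tile $\mathbb R^d$. Let

$$p_a=\mathbb P(g\in R_a),\qquad m_a=\mathbb E(g\mid g\in R_a),\qquad n_{ab}=\frac{v_a-v_b}{|v_a-v_b|}\quad(b\ne a).$$

Let $w_{ab}$ be the $(d-1)$-dimensional integral of $\varphi$ over $R_a\cap R_b$. The divergence theorem gives

$$p_am_a=\sum_{b\ne a}w_{ab}n_{ab}.\tag{A.2}$$

If a set has Gaussian measure $p$ and conditional mean $m$, Jensen's inequality applied to $e^{\langle m,g\rangle}$ gives $e^{|m|^2}\le e^{|m|^2/2}/p$. That is,

$$|m|^2\le2\log(1/p).\tag{A.3}$$

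Let $a^*$ be the index of the cone containing $g$. Then $\|Z\|_\infty\ge\|Z+D\|_\infty-\langle a^*,D\rangle$. Also $\mathbb E(\langle a,D\rangle\mid g)=\langle h_a,g\rangle$ with $h_a=\Lambda^{-1/2}Ha$, and consequently $|h_a|^2\le\|H\|_{\max}$. Thus

$$\delta\le\sum_a\langle h_a,p_am_a\rangle.\tag{A.4}$$

Condition (A.1) implies

$$|\langle h_a,y\rangle|\le\theta|y|\quad\text{for all }y\in\Lambda^{1/2}\Omega.\tag{A.5}$$

*Part (i).* We cannot apply (A.5) to $m_a$ directly, because $m_a$ need not correspond to a sparse contrast. We show that each cone is thin in only a few directions, and use this to replace $m_a$ by a vector that does.

Fix $a$ with $p_a\ge d^{-4}$, and let $\Gamma=\operatorname{Cov}(g\mid g\in R_a)$. Since $R_a$ is a cone, $|g|$ is independent of the event $g\in R_a$. Hence $\operatorname{tr}(I-\Gamma)=|m_a|^2$. By Lemma B.2(a), $\Gamma\preceq I$. Let $P$ project onto the eigenspaces of $\Gamma$ with eigenvalues below $1/2$. Then (A.3) gives

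$$\operatorname{rank}P\le2|m_a|^2\le16\log d .$$

Given $g\in R_a$, the variable $\langle n_{ab},g\rangle$ is nonnegative and has a log-concave density. Its mean $\langle n_{ab},m_a\rangle$ is positive, and Lemma B.2(b) yields

$$|(I-P)n_{ab}|\le(2n_{ab}^{\mathrm T}\Gamma n_{ab})^{1/2}\le\sqrt2\,\langle n_{ab},m_a\rangle.\tag{A.6}$$

Consider the set of weights $(w_b)_{b\ne a}\ge0$ satisfying

$$\sum_bw_bPn_{ab}=p_aPm_a,\qquad\sum_bw_b\langle n_{ab},m_a\rangle=p_a|m_a|^2 .$$

This is a compact polytope, and by (A.2) it contains $(w_{ab})_b$. The linear function $\sum_bw_b\langle h_a,n_{ab}\rangle$ attains its maximum over the polytope at a vertex $w^*$, which has at most $\operatorname{rank}P+1$ nonzero entries. Therefore $y=\sum_bw_b^*n_{ab}$ lies in $\Lambda^{1/2}\Omega$. By (A.5) and (A.6),

$$\langle h_a,p_am_a\rangle\le\langle h_a,y\rangle\le\theta\{|Py|+|(I-P)y|\}\le\theta p_a\big(|m_a|+\sqrt2|m_a|^2\big).$$

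By (A.3), these terms sum to at most $C\theta\log d$. Again by (A.3), the cones with $p_a<d^{-4}$ contribute at most $Cd^{-3}\sqrt{\log d}\,\|H\|_{\max}^{1/2}$ to (A.4). This proves (i).

*Part (ii).* Equations (A.2), (A.4) and (A.5) give $\delta\le\theta\sum_{a\ne b}w_{ab}$. We show that this sum is at most $C\sqrt{\log d}$.

Note that $3c_0/4\le|v_a|^2\le2K$. Write $b\sim a$ if $\langle v_a,v_b\rangle\ge c_0/2$. This relation is symmetric and reflexive, and it implies $a^{\mathrm T}\Psi b\ge c_0/4$. Since $|\Psi a|\le K$, each $a$ is related to at most $16K^2/c_0^2$ indices.

If $b\not\sim a$, then $\langle v_a,v_a-v_b\rangle\ge c_0/4$, and so $|v_a-v_b|\ge c$. By (A.2),

$$\frac12\sum_{a\ne b}w_{ab}|v_a-v_b|=\sum_a\langle v_a,p_am_a\rangle=\mathbb E\|Z+D\|_\infty\le C\sqrt{\log d}.$$

This bounds the contribution of the unrelated pairs.

Now let $b\sim a$, $b\ne a$, with $w_{ab}\ge d^{-2}$. The convex cone

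$$\widetilde R_a=\{x:\langle v_a-v_{b'},x\rangle\ge0\text{ for all }b'\not\sim a\}$$

contains the face $F=R_a\cap R_b$. It also contains the ball of radius $\varrho=c_0/(8\sqrt{2K})$ about $v_a$. Choose $y$ in this ball with $|\langle y,n_{ab}\rangle|\ge\varrho$. Then $F+ty\subset\widetilde R_a$ for all $t\ge0$, so

$$\mathbb P(g\in\widetilde R_a)\ge\varrho\int_0^\infty\!\!\int_F\varphi(x)\,e^{-t\langle x,y\rangle-t^2|y|^2/2}\,dx\,dt .$$

By (A.3), applied within the hyperplane of $F$, the Gaussian centroid of $F$ has norm at most $2\sqrt{\log d}$. Apply Jensen's inequality to the inner integral and keep only $t\le(\log d)^{-1/2}$. This gives

$$w_{ab}\le C\sqrt{\log d}\;\mathbb P(g\in\widetilde R_a)\le C\sqrt{\log d}\sum_{b'\sim a}p_{b'} .$$

The last step holds because $a^*\sim a$ almost surely on $\widetilde R_a$. The relation has bounded degree, so these terms sum to at most $C\sqrt{\log d}$. The terms with $w_{ab}<d^{-2}$ sum to at most $4$. $\square$

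*Proof of Theorem 4.1.* In both cases $Vk\varepsilon$ is small, and in particular $V\le d$. Steps 1 and 2 take place on the event of Lemma B.1.

*Step 1: the pilot.* By (B.1), $A$ is feasible for the pilot program. Let $h$ be a column of $\widetilde A-A$, and put $s'=s\lambda_0^{-q}$. The corresponding column of $A$ has at most $s'$ entries exceeding $\lambda_0$ in absolute value, and its other entries have absolute sum at most $s'\lambda_0$. Minimality of the $\ell_1$ norm therefore gives

$$\|h\|_1\le2\sqrt{s'}\,|h|+2s'\lambda_0 .$$

Since $\|\bar Sh\|_\infty\le2\lambda_0$, (B.2) gives $|h|^2\le K(4\lambda_0\|h\|_1+\eta^2\|h\|_1^2)$. Moreover $8Ks'\eta^2\le CVk\varepsilon\le1/2$. Together these imply

$$\|h\|_1^2\le64Ks'\lambda_0\|h\|_1+16(s'\lambda_0)^2 .$$

Hence $\|\widetilde A-A\|_1\le r$.

*Step 2: the coupled program.* Fix $\omega\in\Omega$ and put $z=|\mathbf Z\omega|_n$. Taking $v=A\omega$ in (3.1) shows that $\widehat\sigma(\omega)\le z$. Every admissible $v$ has $\|v-A\omega\|_1\le2r\|\omega\|_1$. By Cauchy–Schwarz and (B.3),

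$$z\,|\mathbf Y\omega-\mathbf Xv|_n\ge n^{-1}\langle\mathbf Z\omega,\mathbf Y\omega-\mathbf Xv\rangle\ge z^2-2\eta rz\|\omega\|_1 .$$

So $z\le\widehat\sigma(\omega)+2\eta r\|\omega\|_1$, and by (B.3) the true $A$ satisfies (3.2). The program is thus feasible, and $\Delta=\widehat A-A$ has $\|\Delta\|_1\le2r$. Define

$$u=2\sqrt k\,\eta r,\qquad\Phi=\Psi+u^2I,\qquad H=2\Delta^{\mathrm T}\bar S\Delta .$$

From (3.2) and (B.3),

$$\|\bar S\Delta\omega\|_\infty\le2\eta z+2\eta^2r\|\omega\|_1\le\eta\{4\sigma(\omega)+u|\omega|\}\le5\eta(\omega^{\mathrm T}\Phi\omega)^{1/2}.$$

Hence (A.1) holds with $\theta=20r\eta$.

*Step 3: reduction to Lemma A.1.* We always have $\|\Delta\|_{\max}\le2$. By Cauchy–Schwarz, the failure event of Lemma B.1 contributes at most $Cd^{-2}$ to $\mathcal E_t$.

Write $X_t=(A^{\mathrm T})^{t-n-1}X_{n+1}+X'$. The vector $X'$ is centered Gaussian, is independent of $X_1,\dots,X_{n+1}$, and has covariance $\preceq\Sigma$. Since $\rho^{t-n-1}\le d^{-5}$, replacing $X_t$ by $X'$ in the error $Z_{t+1}-\Delta^{\mathrm T}X_t$ costs at most $Cd^{-2}$.

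Now condition on $X_1,\dots,X_{n+1}$ in the good event. For $\omega\in\Omega_2$, (B.2) gives

$$\operatorname{Var}\{\omega^{\mathrm T}(Z_{t+1}-\Delta^{\mathrm T}X')\}\le\sigma(\omega)^2+\omega^{\mathrm T}H\omega+16\eta^2r^2\le\omega^{\mathrm T}(\Phi+H)\omega .$$

Let $Z,D$ be as in Lemma A.1. By the Sudakov–Fernique inequality, the conditional expected loss is at most $\mathbb E\|Z+D\|_\infty$. Also $\mathbb E\|Z\|_\infty\le\mathbb E\|Z_{t+1}\|_\infty+Cu\sqrt{\log d}$. The conditional excess is therefore at most

$$\delta+Cu\sqrt{\log d}.\tag{A.7}$$

*Step 4: proof of (ii).* We have $\|H\|_{\max}\le CVr^2$. By Lemma A.1(i), (A.7) is at most $Cr\eta\log d\le CV^{3/2}\varepsilon(\log d)^{3/2}$. The terms $Cd^{-2}$ are negligible because $d\ge T$.

*Step 5: proof of (i).* Here $\theta$ and $u$ are at most $C\varepsilon$. Taking $\omega=2e_j$ in (A.1) also gives $\|H\|_{\max}\le C\varepsilon$. To apply Lemma A.1(ii), we remove the coordinates with small noise variance.

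Put $c_1=(1-\rho^2)/(2K)$, so that $\operatorname{tr}\Psi\ge(1-\rho^2)\operatorname{tr}\Sigma\ge2c_1d$. Conditioning $N_d(0,\Psi)$ on $m$ coordinates lowers the trace of its covariance by at most $mK$. We can therefore choose $\lfloor c_1d/K\rfloor$ coordinates in turn, each with conditional variance at least $c_1$ given the earlier ones. The vector $Z+D$ is distributed as $N_d(0,\Psi)$ plus an independent vector, so

$$\mathbb P\big(\|Z+D\|_\infty\le\sqrt{c_1\log d}\big)\le\mathbb P\big(|N(0,1)|\le\sqrt{\log d}\big)^{\lfloor c_1d/K\rfloor}\le Cd^{-10}.$$

Let $c_0=c_1/100$ and $J=\{j:\Psi_{jj}\ge c_0\}$. For small $\varepsilon$ we have $\|\Phi+H-\Psi\|_{\max}\le c_0/4$. A coordinate of $Z+D$ outside $J$ then exceeds $\sqrt{c_1\log d}$ in absolute value with probability at most $2d^{-25}$. By Cauchy–Schwarz,

$$\mathbb E\|Z+D\|_\infty\le\mathbb E\|(Z+D)_J\|_\infty+Cd^{-2}.$$

Apply Lemma A.1(ii) to the coordinates in $J$, and use $\|Z_J\|_\infty\le\|Z\|_\infty$. This bounds (A.7) by $C\varepsilon\sqrt{\log d}$. $\square$

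### A.2 Proofs of the Lower Bounds

We use Fano's inequality in its list form. If $J$ is uniform on $N$ points and $\mathcal L$ is a list of at most $L<N$ points computed from data $\mathcal D$, then

$$\mathbb P(J\in\mathcal L)\le\frac{I(J;\mathcal D)+\log2}{\log(N/L)}.\tag{A.8}$$

With $\nu$ as in Example 4.3, we have $1\le\nu\le T/2$. The *sparse prior with pool size $N$* draws $\beta=\lambda\sum_{i\le\nu}e_{J_i}$, where the $J_i$ are independent and uniform on disjoint sets of $N$ coordinates.

*Proof of Theorem 4.2.* Take $m=\lfloor\sqrt d/2\rfloor$ responses

$$Y_{t+1,j}=\beta_j^{\mathrm T}W_t+2\zeta_{t,j}.$$

The other $d-m$ coordinates $W_t$, and the $\zeta_{t,j}$, are independent standard white noises. Draw the $\beta_j$ independently from sparse priors with $N=\lfloor\sqrt d/\nu\rfloor\ge d^{0.3}$, using disjoint coordinates for different $j$. Then $\Sigma$ is diagonal with entries in $[1,5]$, and every such process lies in $\mathcal P$. Neither $\Sigma$ nor $\Psi$ depends on the draw.

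Let $\mathcal D$ be the sample with $W_T$ removed. Let $A'$, with columns $\beta_j'$, be a fresh draw from the posterior given $\mathcal D$. The vector $W_T$ is independent of $(A,A',\mathcal D)$. Since $G$ is convex and even, the Bayes risk of any $f$ equals

$$\tfrac12\mathbb E\{G(A^{\mathrm T}X_T-f)+G(f-A'^{\mathrm T}X_T)\}\ge\mathbb E\,G\big((A-A')^{\mathrm T}X_T/2\big).\tag{A.9}$$

Fix one index $J_i$ of one response, and condition on all the other indices. Compare the law of the data with the law that has the same initial distribution but lacks the coefficient at $J_i$. The Kullback–Leibler divergence is at most $T\lambda^2/8=(\log d)/8$, and this bounds the conditional mutual information. By (A.8) with $L=1$, we get $\mathbb P(J_i'=J_i)\le1/2$.

So $\varrho_j=|\beta_j-\beta_j'|/2$ satisfies $\mathbb E\varrho_j^2\ge\nu\lambda^2/4$, while always $\varrho_j^2\le\nu\lambda^2/2$. The common mean $\bar\varrho$ of the $\varrho_j$ is therefore at least $c\sqrt\varepsilon$.

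The argument of $G$ on the right of (A.9) vanishes on the $W$ coordinates. On response $j$ it is distributed as $\varrho_jg_j$, where the $g_j$ are independent standard normals, independent of $(\varrho_j)_j$. By Jensen's inequality, replacing each $\varrho_j$ by $\bar\varrho$ can only lower the expectation. After this replacement, adding the argument to the noise amounts in law to multiplying the response noises by $(1+\bar\varrho^2/4)^{1/2}$.

Let $M_Y$ and $M_W$ be the largest absolute noises in the two groups. The Bayes risk is thus at least

$$\{(1+\bar\varrho^2/4)^{1/2}-1\}\;\mathbb E\big(M_Y1\{M_Y>M_W\}\big).$$

As $d\to\infty$, $M_Y/\sqrt{\log d}\to2$ and $M_W/\sqrt{\log d}\to\sqrt2$ in probability. The display is therefore at least $c\varepsilon\sqrt{\log d}$. $\square$

The remaining two proofs use the first-order cost of ties.

**Lemma A.2.** *Consider a system made of white noises $W_t$ and independent twin pairs $(Y_j,Y_j')$ of the form (4.1). Let $Z^0$ be its noise vector with the terms $\zeta'/T$ deleted, and let $\pi_j$ be the probability that pair $j$ attains $\|Z^0\|_\infty$. Then*

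$$G(x)\ge\frac12\sum_j\pi_j|x_{Y_j}-x_{Y_j'}|-\frac{C\sqrt{\log d}}{T}.$$

*Proof.* The deletion changes $G$ by at most $C\sqrt{\log d}/T$. For any signed coordinate vector $a$ with $\langle a,Z^0\rangle=\|Z^0\|_\infty$, we have $\|Z^0+x\|_\infty-\|Z^0\|_\infty\ge\langle a,x\rangle$. Choose the best such $a$, and average the bounds for $Z^0$ and $-Z^0$. The average is $0$ if the maximizer is unique. It is $|x_{Y_j}-x_{Y_j'}|/2$ if pair $j$ attains the maximum. $\square$

The remainder equals $C\lambda/\sqrt T$, which is negligible compared with $\sqrt\varepsilon$.

*Proof of Theorem 4.4.* Take $\lfloor\sqrt d/2\rfloor$ twin pairs with $\sigma=2$ and with fixed, disjoint supports. This process is in $\mathcal P$. As in the previous proof, $\sum_j\pi_j\ge1/2$.

Here $\Sigma A=A$ and $A^2=0$. The covariance of the whole sample thus has norm at most $\|\Sigma\|_2+2\|A\|_2\le10$. Each entry of $S$ or $S_1$ is a quadratic form in the sample, with Frobenius norm at most $(T-1)^{-1/2}$ and spectral norm at most $(T-1)^{-1}$. Lemma B.2(c) with $x=3\log d$ shows that, with probability at least $1-4/d$,

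$$\|S-\Sigma\|_{\max}\le40\lambda,\qquad\|S_1-A\|_{\max}\le40\lambda .$$

We solve (2.1) on this event. For a series $Y'$, the zero vector is feasible and hence is the solution. For its twin $Y$, put $\gamma=(S_1)_{*,Y}$ and

$$\widehat a=(\gamma_0-\lambda_0)_+/S_{00}\in[0,1/2].$$

The vector $\widehat ae_0$ is feasible, because $|S_{i0}\widehat a-\gamma_i|\le61\lambda$ for $i\ne0$. If $\widehat a=0$, it is clearly the solution. Otherwise every feasible $v$ satisfies

$$\gamma_0-\lambda_0\le(Sv)_0\le S_{00}\|v\|_1 .$$

The second inequality is strict unless $v$ is a positive multiple of $e_0$, since $|S_{0i}|<S_{00}$ for $i\neq 0$. So $\widehat ae_0$ is the unique solution.

For $x=(A-\widehat A^{\rm HLL})^{\mathrm T}X_T$, it follows that

$$x_Y-x_{Y'}=(1/2-\widehat a)W_{T,0}+\beta^{\mathrm T}W_T .$$

The event $\{W_{T,0}\ge0,\ \beta^{\mathrm T}W_T\ge|\beta|\}$ has probability above $0.07$. Hence $\mathbb E|x_Y-x_{Y'}|\ge(0.07-4/d)|\beta|\ge c\sqrt\varepsilon$ for every pair, and Lemma A.2 gives the bound. Finally, the value of $\lambda_0$ prescribed by HLL is at least $96\|\Sigma\|_2\lambda>100\lambda$. $\square$

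*Proof of Theorem 4.5.* Take a single twin pair with $\sigma^2=\log d$, and draw $\beta$ from the sparse prior with $N=\lfloor(d-3)/\nu\rfloor\ge T^4$. These processes lie in $\mathcal P_V$. The difference $Y-Y'$ is an almost noiseless regression on the past. We show that the inputs of a single column nevertheless say little about $\beta$.

Fix one of the twins and call it $y$. Put $\mathbf y=(y_2,\dots,y_T,0)^{\mathrm T}$. The vectors

$$\xi_t=(\beta^{\circ\mathrm T}W_t/|\beta^\circ|,\ \zeta_t,\ \zeta_t')^{\mathrm T}$$

are independent standard normals in $\mathbb R^3$. We have $(Y_{t+1},Y_{t+1}')=\xi_t^{\mathrm T}Q$ for a $3\times2$ matrix $Q$ that does not depend on the draw of $\beta$. Let $\mathbf W$ and $\mathbf L$ have rows $W_t^{\mathrm T}$ and $\xi_{t-1}^{\mathrm T}$ for $t=1,\dots,T$.

The pair $(S,(S_1)_{*,y})$ is a function of the Gram matrix $\mathcal G$ of the columns of $(\mathbf W,\mathbf y,\mathbf LQ)$. Let $\mathcal G^*$ be the Gram matrix of $(\mathbf W,\mathbf y,O\mathbf LQ)$, where $O$ is an independent Haar orthogonal $T\times T$ matrix.

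*Step 1: $\mathcal G$ and $\mathcal G^*$ are close in total variation.* Let $\mathbf F$ be the $T\times4$ matrix with rows $(\xi_t^{\mathrm T},0)$ for $t<T$ and last row $(0,0,0,1)$. Then $\mathbf y$ is a fixed combination of the columns of $\mathbf F$, and

$$\mathbf W\beta^\circ/|\beta^\circ|=\mathbf F\,(1,0,0,\xi_{T,1})^{\mathrm T}.$$

The variable $\xi_{T,1}$ is independent of $(\mathbf F,\mathbf L)$. The part of $\mathbf W$ orthogonal to $\beta^\circ$ is independent of all the $\xi_t$, and its law is invariant under orthogonal maps of $\mathbb R^T$. Given $\beta$, one Markov kernel therefore produces $\mathcal G$ from the Gram matrix of $(\mathbf F,\mathbf L)$, and $\mathcal G^*$ from that of $(\mathbf F,O\mathbf L)$. It suffices to compare these two $7\times7$ matrices, whose laws depend only on $T$.

Put $\Gamma_0=\sum_{t=1}^{T-1}\xi_t\xi_t^{\mathrm T}$. Both matrices have the diagonal blocks $\mathbf F^{\mathrm T}\mathbf F=\operatorname{diag}(\Gamma_0,1)$ and $\mathbf L^{\mathrm T}\mathbf L=\Gamma_0+\xi_0\xi_0^{\mathrm T}$. These blocks are functions of the vector $\Xi$ that consists of $\xi_0$ and the upper triangle of $T^{-1/2}\{\Gamma_0-(T-1)I\}$.

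Let $D_T=\operatorname{diag}(T^{-1/2}I_3,1)$. The matrix $D_T\mathbf F^{\mathrm T}\mathbf L$ consists of $T^{-1/2}\sum_{t=1}^{T-1}\xi_t\xi_{t-1}^{\mathrm T}$ and the row $\xi_{T-1}^{\mathrm T}$. By the central limit theorem for 1-dependent sequences, $(\Xi,D_T\mathbf F^{\mathrm T}\mathbf L)$ converges in law to a nondegenerate Gaussian vector. In the limit, the second part is a standard Gaussian $4\times3$ matrix independent of the first. By Lemma B.2(d), the convergence holds in total variation.

Given $\Xi$, the matrix $D_T\mathbf F^{\mathrm T}O\mathbf L$ has the law of

$$D_T(\mathbf F^{\mathrm T}\mathbf F)^{1/2}\cdot\sqrt T\,O_{4\times3}\cdot(\mathbf L^{\mathrm T}\mathbf L/T)^{1/2},$$

where $O_{4\times3}$ is a corner of $O$. The two outer factors tend to identity matrices in probability. By Lemma B.2(e), $(\Xi,D_T\mathbf F^{\mathrm T}O\mathbf L)$ has the same limit in total variation. So the laws of $(\beta,\mathcal G)$ and $(\beta,\mathcal G^*)$ are within $0.01$ once $T$ exceeds an absolute constant.

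*Step 2: $\mathcal G^*$ carries little information.* Let $\mathbf y'$ be the analogue of $\mathbf y$ for the other twin, and put

$$\chi_1=\langle\mathbf y',\mathbf y\rangle/|\mathbf y|,\qquad\chi_2=|\mathbf y'|^2-\chi_1^2 .$$

The conditional law of $O\mathbf LQ$ depends only on the Gram matrix of $\mathbf LQ$. That matrix is determined by $\mathbf y,\chi_1,\chi_2$ and the independent vector $\xi_0$. Hence

$$I(\beta;\mathcal G^*)\le I(\beta;\mathbf W,\mathbf y)+I(\beta;\chi_1,\chi_2\mid\mathbf W,\mathbf y).$$

Comparison with $\beta=0$ bounds the first term by $T\nu\lambda^2/(2\sigma^2)=\nu/2$.

For the second term, condition on $(\beta,\mathbf W,\mathbf y)$. The first $T-1$ entries of $\mathbf y'$ are then independent normals with a common variance $\varsigma^2\ge1/(2T^2)$. So $\chi_1$ is normal with variance $\varsigma^2$, and $\chi_2/\varsigma^2$ is an independent noncentral chi-square with $T-2$ degrees of freedom. Their joint density is at most $\varsigma^{-3}$, so their conditional differential entropy is at least $-3\log T-C$.

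Unconditionally, $\mathbb E\chi_1^2+\mathbb E\chi_2=\mathbb E|\mathbf y'|^2\le T^2$ and $\chi_2\ge0$. The entropy of $(\chi_1,\chi_2)$ is therefore at most $3\log T+C$. Since the $J_i$ are independent,

$$\sum_iI(J_i;\mathcal G^*)\le I(\beta;\mathcal G^*)\le\nu/2+7\log T.\tag{A.10}$$

*Step 3: neither column finds the support.* For each $\vartheta\le T$, consider the $W$ coordinates of $\phi_y(S,(S_1)_{*,y},\vartheta)$. If their Euclidean norm is at most $\sqrt T$, record the indices of the entries of absolute value at least $\lambda/4$. The resulting list $\mathcal L_y$ is a function of $\mathcal G$, and it has at most $16T^2/\lambda^2\le T^3$ elements.

Apply (A.8) to the same function of $\mathcal G^*$. Using (A.10), Step 1 and $\nu\ge100$, we obtain

$$\frac1\nu\sum_i\mathbb P(J_i\in\mathcal L_y)\le\frac{1/2+\log2+0.07\log T}{\log T}+0.01\le0.1 .$$

This holds for both twins. By Markov's inequality, with probability at least $0.6$, at least $\nu/2$ of the $J_i$ lie in neither list.

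*Step 4: the risk.* Put $\Delta=\widehat A-A$ and $x=-\Delta^{\mathrm T}X_{T+1}$, so that the Bayes risk is $\mathbb E\,G(x)$. The vector $W_{T+1}$ is independent of $(\Delta,Y_{T+1},Y_{T+1}')$. Hence for every fixed $\omega$,

$$\mathbb E|\omega^{\mathrm T}x|\ge\sqrt{2/\pi}\;\mathbb E|(\Delta\omega)_W|.\tag{A.11}$$

We may assume $\mathbb E\,G(x)\le1$. By Jensen's inequality, $G(x)\ge\|x\|_\infty-C\sqrt{\log d}$. Then (A.11) gives $\mathbb E|\widehat A_{W,y}|\le C\sqrt{\log d}$ for both twins. Both norms are thus at most $\sqrt T$, except with probability $C\lambda\le0.1$.

Consequently, with probability at least $1/2$, there are at least $\nu/2$ indices $J_i$ at which both estimated columns are below $\lambda/4$ in absolute value. At each such index the true columns differ by $\lambda$. On this event, $\omega=e_Y-e_{Y'}$ satisfies $|(\Delta\omega)_W|\ge\lambda\sqrt{\nu/8}$. By (A.11), $\mathbb E|x_Y-x_{Y'}|\ge c\sqrt\varepsilon$.

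Finally, the pair attains $\|Z^0\|_\infty$ with probability at least

$$\mathbb P(|\zeta_1|>2)\,\mathbb P(\|W_1\|_\infty\le2\sqrt{\log d})\ge c .$$

Lemma A.2 completes the proof. $\square$

## B Supporting Lemmas

**Lemma B.1.** *In either setting of Theorem 4.1, with probability at least $1-Cd^{-10}$,*

$$\|\bar S\|_{\max}\le2V,\qquad\|\mathbf X^{\mathrm T}\mathbf Z/n\|_{\max}\le\lambda_0,\tag{B.1}$$

$$v^{\mathrm T}\Sigma v\le2v^{\mathrm T}\bar Sv+\eta^2\|v\|_1^2\quad\text{for all }v,\tag{B.2}$$

$$|\mathbf Z\omega|_n\le2\sigma(\omega),\qquad\|\mathbf X^{\mathrm T}\mathbf Z\omega/n\|_\infty\le\eta|\mathbf Z\omega|_n\quad\text{for all $k$-sparse }\omega.\tag{B.3}$$

*Proof.* The argument is standard. We have $n\ge T/2$, and $k\lambda^2$ is small. Let $\kappa$ be the condition number of $\Sigma$. It is at most $K^2$ in setting (i) and at most $Kd^2$ in setting (ii).

The lag-$h$ autocorrelation of $v^{\mathrm T}X_t$ is at most $\min(1,\sqrt\kappa\rho^{|h|})$ in absolute value. In both settings these bounds sum to at most $Ck$. The covariance matrix of $\mathbf Xv$ thus has norm at most $Ck\,v^{\mathrm T}\Sigma v$, and Lemma B.2(c) gives

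$$\mathbb P\big(|v^{\mathrm T}(\bar S-\Sigma)v|>v^{\mathrm T}\Sigma v/4\big)\le2e^{-cn/k}.$$

Let $m=\lfloor c'n/(k\log d)\rfloor\ge2$, with $c'$ small. On each support of size $m$, take a $1/4$-net of the unit sphere of the $\Sigma$-norm. There are at most $(9d)^m$ points in all. With probability at least $1-Cd^{-10}$, we get $|v^{\mathrm T}(\bar S-\Sigma)v|\le v^{\mathrm T}\Sigma v/2$ for all $m$-sparse $v$. This gives the first part of (B.1).

We pass to all $v$ by the transfer principle of Oliveira (2016). Put $M=2\bar S-\Sigma$. Let $\bar v$ be the average of $m$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then

$$0\le\mathbb E\,\bar v^{\mathrm T}M\bar v\le(1-1/m)\,v^{\mathrm T}Mv+4V\|v\|_1^2/m,$$

which proves (B.2) for large $C_0$.

Next fix $\omega$ with $\sigma(\omega)=1$. The variables $\omega^{\mathrm T}Z_{t+1}$ are standard normal and independent of the past. The exponential martingale bound gives

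$$\mathbb P\Big(\Big|\sum_{t\le n}X_{tj}\,\omega^{\mathrm T}Z_{t+1}\Big|>x,\ \bar S_{jj}\le2V\Big)\le2e^{-x^2/(4nV)}.$$

Applied to multiples of coordinate vectors, this proves the rest of (B.1).

Finally, on each support of size $k$, take a $1/4$-net of $\{\sigma(\omega)=1\}$ in the seminorm $\sigma$. Almost surely $\mathbf Z$ vanishes on the null space of $\Psi$, so null directions play no role. The martingale bound and chi-square concentration then give, with the required probability and for all $k$-sparse $\omega$,

$$\|\mathbf X^{\mathrm T}\mathbf Z\omega/n\|_\infty\le C\sqrt{Vk}\,\lambda\,\sigma(\omega),\qquad\sigma(\omega)/2\le|\mathbf Z\omega|_n\le2\sigma(\omega).$$

These imply (B.3). $\square$

**Lemma B.2 (known results).**

*(a) A standard Gaussian vector conditioned on a convex set of positive measure has covariance $\preceq I$* (Brascamp and Lieb, 1976).

*(b) A nonnegative random variable with a log-concave density has standard deviation at most its mean* (Barlow et al., 1963).

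*(c) If $g$ is standard Gaussian and $M$ is symmetric, then $|g^{\mathrm T}Mg-\operatorname{tr}M|\le2\|M\|_{\mathsf F}\sqrt x+2\|M\|_2x$ with probability at least $1-2e^{-x}$* (Boucheron et al., 2013, Example 2.12).

*(d) Consider random vectors of fixed dimension, each coordinate of which lies in a Wiener chaos of fixed order. If they converge in law to a nondegenerate Gaussian vector, they converge in total variation* (Nourdin and Poly, 2013, Section 5). *This applies to linear forms and centered quadratic forms in Gaussian variables.*

*(e) A corner of fixed size of a Haar orthogonal $T\times T$ matrix, multiplied by $\sqrt T$, converges in total variation to a standard Gaussian matrix* (Diaconis et al., 1992).
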